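# On convex majorants of uniformly smooth functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Zălinescu [14] and Shioji [11] related the uniform convexity of a convex function to the uniform differentiability of its conjugate. The smoothness used in [11] does not presuppose convexity: a real function $f$ on a Banach space $E$ is *uniformly smooth* on $E$ if
$$\lim_{t\to0}\frac{f(y+tu)-f(y)}{t}$$
exists uniformly for $y\in E$ and $\|u\|=1$. Theorem 9 of [11] gives such functions, convex or not, of the form $\varphi(\|x\|)$. Can a nonconvex uniformly smooth function grow in a way that no convex one can match? We say that $E$ has *property (M)* if every continuous uniformly smooth function on $E$ lies below a continuous, convex and uniformly smooth function.

The closest earlier work known to us concerns quadratic forms. Kalton, Konyagin and Veselý [8] showed that a continuous quadratic form is bounded in absolute value by a nonnegative one if and only if its operator factors through a Hilbert space. This holds for all forms on a space of type 2 and, by Grothendieck's theorem, for all forms on $c_0$ and $C(K)$. It fails for some forms on $\ell_p$, $p<2$. They also studied whether functions with Lipschitz derivative are differences of convex functions, which is a different property: $L_p$ has it exactly for $1<p\le2$. A uniformly smooth bump function forces superreflexivity (cf. [5]), but (M) does not postulate the existence of any particular function.

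In this paper, we show that (M) is much more restrictive than its quadratic counterpart. Call $E$ *$p$-smoothable* if it has an equivalent norm whose modulus of smoothness satisfies $\rho(\tau)\le C\tau^p$. Every 2-smoothable space has (M). Conversely, we prove that **a Banach space with (M) is $p$-smoothable for every $1<p<2$, and hence superreflexive** (Theorem 2). For spaces that are uniformly finitely representable in their subspaces of finite codimension, such as $\ell_p(F)$ and $L_p([0,1];F)$ with $1\le p<\infty$, property (M) is equivalent to 2-smoothability (Theorem 3). We do not know whether this equivalence holds for all Banach spaces.

In particular, the consequence of Grothendieck's theorem quoted above does not extend to smooth functions. We determine the order of the failure: for large $n$, **passing from a function with Lipschitz derivative on $\ell_\infty^n$ to a convex majorant tangent at the origin costs a factor of order $\log\log n$ in the worst case** (Theorem 1).

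The counterexamples come from coupling two martingales along the edges of a graph of large girth. Convex smooth functions are small on the sum of the two, but no single martingale of comparable quadratic variation can imitate that sum.

## 2 Martingales

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs, and let $\mathcal F_t$ be generated by the first $t$ of them. A *dyadic martingale* of length $N$ has the form $M_t=\sum_{j\le t}\varepsilon_jv_j$, $0\le t\le N$, where the step $v_j$ is $\mathcal F_{j-1}$-measurable. We also write $M$ for $M_N$, and put
$$Q(M)=\mathbb E\sum_j\|v_j\|^2 .$$
We use two results of Pisier [10, Section 3].

(P1) If $\mathbb E\|M\|^2\le CQ(M)$ for all dyadic martingales in $E$, then $E$ is 2-smoothable.

(P2) Let $1<p_0\le2$. If $(\mathbb E\|\sum_{j\le N}d_j\|^2)^{1/2}\le CN^{1/p_0}\max_j\|d_j\|_{L_\infty}$ for all finitely valued martingale differences in $E$, then $E$ is $p$-smoothable for $1<p<p_0$.

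For a nonzero Banach space $F$, let $\kappa_T(F)$ be the infimum of $Q(M)$ over dyadic martingales of length $T$ with $\|M\|\ge1$ everywhere. Put $\kappa(F)=\inf_T\kappa_T(F)\le1$. The next proof uses Burkholder's distribution function method [2].

LEMMA 1. If $\kappa=\kappa(F)>0$, then $\mathbb E\|M\|^2\le1296\,Q(M)/\kappa$ for every dyadic martingale in $F$.

PROOF. Let $b(x)$ be the infimum of $Q(M)$ over dyadic martingales with $\|x+M\|\ge1$ everywhere. Then $b(x)=0$ for $\|x\|\ge1$, and $B=\sup b$ lies in $[\kappa,4]$. Concatenating martingales, we get for $\|x\|<1$
$$b(x)\le\mathbb Eb(x+M)+Q(M)\le B\,\mathbb P(\|M\|<2)+Q(M).$$
Hence $\mathbb P(\|M\|\ge2)\le Q(M)/\kappa$. By stopping and scaling, $M^*=\max_t\|M_t\|$ satisfies $\mathbb P(M^*\ge s)\le4Q(M)/(\kappa s^2)$.

Let $\delta^2=\kappa/72$ and $S^2=\sum\|v_j\|^2$. Apply the last inequality to the part of $M$ that starts when its norm first exceeds $s$ and stops before $\sum_{i\le j}\|v_i\|^2$ exceeds $\delta^2s^2$. This gives
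$$\mathbb P(M^*>3s,\ S\le\delta s)\le4\delta^2\kappa^{-1}\,\mathbb P(M^*>s).$$
Integrating against $2s\,ds$, we obtain $\frac19\mathbb E(M^*)^2\le\delta^{-2}Q(M)+\frac1{18}\mathbb E(M^*)^2$. □

LEMMA 2. Let $E$ be an infinite dimensional Banach space and let $\kappa>0$. Suppose that for each $T$ there is a closed subspace $F_T$ of finite codimension with $\kappa_T(F_T)\ge\kappa$. Then $E$ is $p$-smoothable for every $1<p<2$.

PROOF. An ultraproduct $F$ of the $F_T$ along a free ultrafilter satisfies $\kappa(F)\ge\kappa$. Put $C_0=1297/\kappa$ and fix $N\ge2$. In some $G=F_T$, all dyadic martingales of length $N$ satisfy $\mathbb E\|M\|^2\le C_0Q(M)$. Otherwise counterexamples with $Q(M)=1$, whose steps are bounded by $2^{N/2}$, would contradict Lemma 1 in $F$.

For $x\in G$ and $0\le t\le N$, let $b_t(x)$ be the supremum of $\mathbb E\|x+M\|^2-2C_0Q(M)$ over dyadic martingales of length $t$ in $G$. Then $b_t$ is convex, $\|x\|^2\le b_t(x)\le2\|x\|^2$, and for $t<N$
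$$b_t(x+v)+b_t(x-v)\le2b_{t+1}(x)+4C_0\|v\|^2 .$$
Put $b=N^{-1}\sum_{t<N}b_t$. Averaging these inequalities and using a subgradient $x^\#$ of $b$ at $x$, we get
$$b(x+v)\le(1+2/N)b(x)+\langle x^\#,v\rangle+4C_0\|v\|^2 .$$
So any $N$ finitely valued martingale differences in $G$ satisfy
$$\mathbb E\Big\|\sum d_j\Big\|^2\le C_1\sum\mathbb E\|d_j\|^2,\qquad C_1=4e^2C_0 .$$
Grouping into blocks gives the same inequality for $N^k$ differences with constant $C_1^k$. Hence it holds for $m$ differences with constant $C_1m^{\theta}$, where $\theta=\log C_1/\log N$. By (P2), $G$, and therefore $E$, is $p$-smoothable for $1<p<2/(1+\theta)$. Since $N$ is arbitrary, the lemma follows. □

## 3 Preliminaries

All spaces are real. As in [11], $o$ is the origin and $E^\#$ is the dual of $E$. For a locally bounded function $f$, put
$$\sigma(f)=\sup_{x,\ v\ne o}\frac{|f(x+v)+f(x-v)-2f(x)|}{2\|v\|^2}.$$
It is standard that $\sigma(f)<\infty$ if and only if $f$ has a Lipschitz Fréchet derivative. In this case $2\sigma(f)\le\operatorname{Lip}(f')\le4\sigma(f)$ and
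$$|f(x+v)-f(x)-\langle f'(x),v\rangle|\le\sigma(f)\|v\|^2 .$$
We call $f$ *normalized* if $\sigma(f)\le1$, $f(o)=0$ and $f'(o)=o$. Let $\Gamma(E)$ be the infimum of the numbers $\Gamma$ such that every normalized $f$ has a continuous convex majorant $g$ with $g(o)=0$ and $\sigma(g)\le\Gamma$.

Let $f$ be continuous and uniformly smooth on $E$. Its derivatives at $o$ in unit directions are bounded. Moreover, there is $\delta>0$ such that, along every line parametrized by length, the derivative changes by at most $2$ on intervals of length $\delta$. Integration gives a constant $C_f$ with
$$|f(x)|\le C_f(1+\|x\|^2),\qquad |f(x+v)+f(x-v)-2f(x)|\le C_f\|v\|^2\quad\text{for }\|v\|\ge1. \tag{3.1}$$

PROPOSITION 1. Every 2-smoothable space has (M).

PROOF. If the norm satisfies $\rho(\tau)\le C\tau^2$, then $\|\cdot\|^2$ is uniformly smooth on $E$ by Xu's theorem ([13]; see [11, Theorem 10]). Now use the first inequality in (3.1). □

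An *obstruction of size $K$* consists of a normalized function $f$ and a random vector $X=Y_0+Y_1$ such that $\mathbb Ef(X)\ge K$ and the law of each $Y_i$ is a finite convex combination of laws of dyadic martingales with $Q\le1$. The dependence between $Y_0$ and $Y_1$ is arbitrary.

LEMMA 3. (i) If $E$ has an obstruction of size $K$, then $\Gamma(E)\ge K/4$.

(ii) If $E$ has obstructions of arbitrarily large size, then some function on $E$ with Lipschitz derivative has no continuous convex uniformly smooth majorant.

PROOF. (i) For convex $g$, summing second differences along the martingales gives
$$\mathbb Eg(X)\le\tfrac12\mathbb Eg(2Y_0)+\tfrac12\mathbb Eg(2Y_1)\le g(o)+4\sigma(g).$$

(ii) Put $F_0=0$. At stage $j$, choose $a_j\in(0,2^{-j}]$ with $a_j\mathbb E\|X_i\|^2\le2^{-j}$ for $i<j$, and take an obstruction $(f_j,X_j)$ of size $j/a_j$. Choose $R_j\ge1$ such that every nonzero step of its martingales has norm at least $1/R_j$. With a suitable sign,
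$$F_j=F_{j-1}\pm a_jR_j^2f_j(\cdot/R_j)$$
satisfies $|\mathbb EF_j(R_jX_j)|\ge jR_j^2$. The limit $F$ exists uniformly on bounded sets, $\sigma(F)\le1$, and $|\mathbb EF(R_jX_j)|\ge(j-1)R_j^2$.

If $g$ is continuous, convex and uniformly smooth, then (3.1) and the argument for (i) give $\mathbb Eg(R_jX_j)\le g(o)+2C_gR_j^2$. So one of $F$ and $-F$ has no such majorant. □

## 4 Construction of obstructions

Fix integers $T\ge2$ and $l\ge1$, and put $\lambda=2^{-l}$. Erdős and Sachs [4] proved that for $D\ge4$ and $g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $D^g$ vertices. Take $D=2^T$ and $g=2l+11$, and pass to the bipartite double cover. Its vertex set $V$ and edge set $\mathcal C$ satisfy
$$|V|\le|\mathcal C|\le2^{T(2l+12)} . \tag{4.1}$$
Moreover,
$$\text{every }W\subset V\text{ with }|W|\le32/\lambda\text{ contains at most }2|W|\text{ edges.} \tag{4.2}$$
Indeed, otherwise $W$ contains a subgraph of minimum degree at least 3. By the girth condition, that subgraph has more than $2^{l+5}$ vertices. At each vertex, we label the incident edges bijectively by $\{-1,1\}^T$.

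The following lemma says that a random edge is likely to have an endpoint which, at all times, is either improbable or nearly determines the edge.

LEMMA 4. Let $\xi$ be an $\mathcal F_N$-measurable random edge. For $c\in\mathcal C$ and $u\in V$, put
$$w_t(c)=\mathbb P(\xi=c\mid\mathcal F_t),\qquad w_t(u)=\mathbb P(u\in\xi\mid\mathcal F_t).$$
With probability at least $1/2$, the edge $\xi$ has an endpoint $u$ such that
$$w_t(u)\le\max\{\lambda,\,2^9w_t(\xi)\}\quad\text{for all }0\le t\le N. \tag{4.3}$$

PROOF. These martingales at most double in one step, and $\sum_uw_t(u)=2$. Let $\tau_c$ be the first time at which $w_t(c)\ge\lambda/32$. Note that $\tau_\xi\le N$. For $u\in c$, let $G_{u,c}$ be the event that
$$\tau_c\le N,\qquad w_t(u)\le\lambda\ \text{ for }t<\tau_c,\qquad w_{\tau_c}(u)\le64\,w_{\tau_c}(c).$$
We first bound the probability that $G_{u,\xi}$ fails for both endpoints of $\xi$.

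Suppose that this happens with $\xi=c$ and $\tau_c=0$. Then both endpoints satisfy $w_0(u)>64w_0(c)>\lambda$. At most $2/\lambda$ vertices have $w_0(u)>\lambda$. So by (4.2), the total probability of such edges is at most
$$\frac1{64}\int_0^\infty\#\{c:\ w_0(u)>\max(s,\lambda)\text{ for both }u\in c\}\,ds\le\frac2{64}\sum_uw_0(u)=\frac1{16}.$$

Next, let $W_t=\{u:\max_{j\le t}w_j(u)>\lambda\}$, and let $\rho_c$ be the first time at which $c\subset W_t$. If $\tau_c>0$ and $u\notin W_{\tau_c-1}$, then $w_{\tau_c}(u)\le2\lambda\le64w_{\tau_c}(c)$. So a failure with $\tau_\xi>0$ implies $\rho_\xi<\tau_\xi$. Doob's inequality gives $\mathbb E|W_N|\le2/\lambda$, and hence $\mathbb P(|W_N|>32/\lambda)\le1/16$. Conditioning at time $\rho_c$ and using (4.2), we get
$$\sum_c\mathbb P\big(\xi=c,\ \rho_c<\tau_c,\ |W_{\rho_c}|\le32/\lambda\big)\le\frac\lambda{32}\cdot2\,\mathbb E|W_N|\le\frac18 .$$
Thus some $G_{u,\xi}$ holds with probability at least $3/4$.

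Finally, fix $u\in c$, and let $\nu$ be the first time $t\ge\tau_c$ with $w_t(u)>2^9w_t(c)$. By optional stopping,
$$\begin{aligned}\mathbb P(\xi=c,\ G_{u,c},\ \nu\le N)&=\mathbb E[w_\nu(c);\,G_{u,c},\,\nu\le N]\\&\le2^{-9}\,\mathbb E[w_{\tau_c}(u);\,G_{u,c}]\le\tfrac18\mathbb P(\xi=c).\end{aligned}$$
The sum over all $c$ and both endpoints is at most $1/4$. □

PROPOSITION 2. Let $\Lambda>0$ and $A\ge1$. Let $L:(0,1]\to[1,\infty)$ be nonincreasing, with
$$L(\lambda)\ge\log|\mathcal C|,\qquad J=\int_0^1\frac{dw}{wL(w)}<\infty .$$
For each vertex $u$, let $M^u$ be a dyadic martingale in $E$ of length $T$ with $Q(M^u)\le1$. For each edge $c\ni u$, let $M^u(c)$ be its value at the label of $c$, and let $\phi_{u,c}\in E^\#$ have norm at most 1. Assume the following:

(a) $\phi_{u,c}(M^{u'}(c))=0$ whenever $c=\{u,u'\}$;

(b) $2^{-T}\sum_{c\ni u}\big((\Lambda-\phi_{u,c}(M^u(c)))^+\big)^2\le\Lambda^2/16$ for each $u$;

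(c) $\sum_{w_u>0}w_uL(w_u)\max_{c\ni u}\phi_{u,c}(x)^2\le A\|x\|^2$ whenever $x\in E$, $0\le w_u\le1$ and $\sum_uw_u\le2$.

Then $E$ has an obstruction of size $\Lambda^2/(128A(J+10))$.

PROOF. Put
$$h(x)=-\min_{c\in\mathcal C}\sum_{u\in c}\big((\Lambda-\phi_{u,c}(x))^+\big)^2,\qquad H=2+\sqrt{2A(J+8)} .$$
We claim that every dyadic martingale $M=\sum_{t\le N}\varepsilon_tv_t$ satisfies
$$\mathbb Eh(M)\le-\Lambda^2/4+4H^2Q(M). \tag{4.4}$$

Let $\xi$ be an edge attaining the minimum at $x=M$, and use the notation of Lemma 4. Put $\beta_t=\mathbb E[\varepsilon_t\mid\mathcal F_{t-1},\xi]$. Bayes' formula gives $w_t(\xi)=w_{t-1}(\xi)(1+\beta_t\varepsilon_t)$. So the conditional mean of $\log w_t(\xi)-\log w_{t-1}(\xi)$, given $\mathcal F_{t-1}$ and $\xi$, is
$$\tfrac{1+\beta_t}2\log(1+\beta_t)+\tfrac{1-\beta_t}2\log(1-\beta_t)\ge\beta_t^2/2 .$$
Sum this from time $0$, or from the first time at which $w_t(\xi)\ge a$. Since $w_N(\xi)=1$ and $\mathbb E\log(1/w_0(\xi))\le\log|\mathcal C|$, we obtain
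$$\mathbb E\sum_t\beta_t^2\,1_{\{w_{t-1}(\xi)\ge a\}}\le2\min\{\log(1/a),\ \log|\mathcal C|\},\qquad0<a\le1 .$$
The function $\psi(a)=1/L(\min\{1,\max\{\lambda,2^9a\}\})$ is nondecreasing. Integrating over its level sets, we get
$$\begin{aligned}\mathbb E\sum_t\beta_t^2\psi(w_{t-1}(\xi))&\le2\int_{1/|\mathcal C|}^1\psi(a)\frac{da}a\\&\le2\Big(\frac{\log|\mathcal C|}{L(\lambda)}+J+9\log2\Big)\le2(J+8).\end{aligned} \tag{4.5}$$
By (c) and conditioning on $\mathcal F_{t-1}$,
$$\mathbb E\sum_t\sum_{u\in\xi}L(w_{t-1}(u))\,\phi_{u,\xi}(v_t)^2\le AQ(M). \tag{4.6}$$
Let $Z_1$ and $Z_2$ be the sums inside the expectations in (4.5) and (4.6), and put
$$Z=\sum_{u\in\xi}\Big|\sum_t(\varepsilon_t-\beta_t)\phi_{u,\xi}(v_t)\Big|+\sqrt{Z_1Z_2}.$$
For each of the two endpoints, the sum over $t$ is a martingale in the filtration enlarged by $\xi$, with second moment at most $Q(M)$. Hence $\mathbb EZ\le H\sqrt{Q(M)}$.

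If an endpoint $u$ satisfies (4.3), then $1/L(w_{t-1}(u))\le\psi(w_{t-1}(\xi))$ for all $t$. The Cauchy–Schwarz inequality then gives $\phi_{u,\xi}(M)\le Z$, so that $-h(M)\ge\Lambda^2-2\Lambda Z$. Since $h\le0$ always, Lemma 4 yields
$$\mathbb Eh(M)\le-\Lambda^2/2+2\Lambda H\sqrt{Q(M)},$$
which implies (4.4).

We now take an envelope of the kind used in [10] and [8]:
$$F(x)=\sup_M\{\mathbb Eh(x+M)-4H^2Q(M)\},$$
where $M$ ranges over all dyadic martingales. Since $h\le F\le0$, the function $F$ is locally bounded. The inequality
$$h(x+v)+h(x-v)-2h(x)\ge-4\|v\|^2$$
holds for each function in the maximum that defines $h$, and it passes to averages and suprema. So it also holds for $F$. Prefixing the step $\pm v$ to two martingales gives
$$F(x+v)+F(x-v)-2F(x)\le8H^2\|v\|^2 .$$
Thus $\sigma(F)\le4H^2$. By (4.4), $F(o)\le-\Lambda^2/4$.

Choose an edge $c=\{u_0,u_1\}$ uniformly, with $u_i$ on side $i$ of the graph, and put $X=M^{u_0}(c)+M^{u_1}(c)$. Given $u_i$, the label of $c$ at $u_i$ is uniform. So $X$ has the form required of an obstruction, and $\mathbb EX=o$. By (a) and (b), $\mathbb EF(X)\ge\mathbb Eh(X)\ge-\Lambda^2/8$. The normalized function
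$$f=\big(F-F(o)-F'(o)\big)/(4H^2)$$
therefore satisfies $\mathbb Ef(X)\ge\Lambda^2/(32H^2)$. Finally, $H^2\le4A(J+10)$. □

## 5 Convex majorants on $\ell_\infty^n$

In this section, $C$ denotes absolute constants and $m_k=2^{4^k}$. We begin with the estimate needed for the upper bound. Its halving procedure is related to the arguments used for smooth functions on $c_0$ by Wells [12], Hájek [6], and Deville and Matheron [3].

LEMMA 5. Let $n$ be sufficiently large and let $f$ be normalized on $\ell_\infty^n$. Let $X$ be a finitely valued random vector with $\|X\|^2\le\log(4n)$ and $\mathbb Ee^{X_i^2}\le4$ for all $i$. Then $\mathbb Ef(X)\le C\log\log n$.

PROOF. Let $k_0$ and $k_1$ be the least integers with $m_{k_0}\ge(\log n)^4$ and $4^{k_1}\ge\log(4n)$. Then $k_0<k_1$, and both $4^{k_0}$ and $k_1$ are at most $C\log\log n$. Let $\alpha=(k,s)$ range over $k_0<k\le k_1$ and $s=\pm1$. Binary expansion of the coordinates gives
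$$X=Y+\sum_\alpha s2^k1_{A_\alpha},\qquad\|Y\|\le2^{k_0+1},\qquad\mathbb P(i\in A_\alpha)\le4e^{-4^k}\le1/m_k .$$
Since $|Y_i|\le|X_i|$, the vector $y=\mathbb EY$ has norm at most 2.

Take independent copies $X^j$, $j\in P_0=\{1,\dots,m_{k_1}\}$, with corresponding $Y^j$ and $A_\alpha^j$. Independently of them, choose $P_t$ as a uniformly random half of $P_{t-1}$, until $|P_N|=m_{k_0}$. Then choose $\omega\in P_N$ uniformly. The vector $X^\omega$ has the law of $X$. Let $\mathcal G_t$ be generated by all the copies and by $P_0,\dots,P_t$.

Say that step $t$ has *level* $k$ if $m_{k-1}<|P_{t-1}|\le m_k$. There are $3\cdot4^{k-1}$ such steps. Let $q_t^\alpha(i)$ be the proportion of $j\in P_t$ with $i\in A_\alpha^j$. This is a martingale that at most doubles in one step. Put $Z_0^\alpha(i)=0$. At a step of level $k$ with $q^\alpha_{t-1}(i)>0$ and $Z^\alpha_{t-1}(i)<2^k$, put
$$Z_t^\alpha(i)-Z^\alpha_{t-1}(i)=8\cdot2^{-k}\Big(\frac{q^\alpha_t(i)}{q^\alpha_{t-1}(i)}-1\Big).$$
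At all other steps, leave it unchanged. Then $Z^\alpha$ is a $(\mathcal G_t)$-martingale with $\|Z_t^\alpha\|\le6\cdot2^k$.

We compare the two processes
$$U_t=y+\sum_\alpha sZ_t^\alpha,\qquad U_t'=X^\omega+\sum_\alpha sZ_t^\alpha\,(1-1_{A_\alpha^\omega}),$$
where products are taken coordinatewise. Both have norm at most $C\sqrt{\log n}$. For each of them, the squared norms of the increments sum to at most $192k_1$. We shall use that, for $\mathcal G$-measurable $U$,
$$|\mathbb Ef(U+\Delta)-\mathbb Ef(U)|\le4\,\mathbb E\big(\|U\|\,\|\mathbb E[\Delta\mid\mathcal G]\|\big)+\mathbb E\|\Delta\|^2 . \tag{5.1}$$
Since $U_t$ is a martingale, this gives
$$\mathbb Ef(U_N)\le4+192k_1. \tag{5.2}$$

Given $\mathcal G_{t-1}$ and $\omega$, the set $P_t$ is a uniformly random half containing $\omega$. If $i\notin A_\alpha^\omega$ and $q^\alpha_{t-1}(i)>0$, the conditional mean of $q_t^\alpha(i)/q_{t-1}^\alpha(i)-1$ is therefore $-1/(|P_{t-1}|-1)$. So in the filtration enlarged by $\omega$, the norms of the conditional means of the increments of $U'$ sum to at most $C/m_{k_0}$. By (5.1),
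$$\mathbb Ef(X)\le\mathbb Ef(U_N')+192k_1+C. \tag{5.3}$$

It remains to estimate
$$\Delta=U_N'-U_N=Y^\omega-y+\sum_\alpha s(2^k-Z_N^\alpha)1_{A_\alpha^\omega}.$$
At the start of level $k$, the number of remaining copies with $i\in A_\alpha^j$ is binomial with mean at most 1. It exceeds $m_k^{1/2}$ with probability at most $6\exp(-m_k^{1/2})\le6\exp(-(\log n)^8)$. Hence, outside an event of probability $1/n$, we have $q^\alpha(i)\le m_k^{-1/2}=m_{k-1}^{-2}$ at the start of level $k$, for all $\alpha=(k,s)$ and $i$.

If also $i\in A_\alpha^\omega$, then $q^\alpha(i)\ge m_{k-1}^{-1}$ at the end of that level. Since $z-1\ge\log z$, the increments of $Z^\alpha(i)$ without stopping would sum to at least $8\cdot2^{-k}\log m_{k-1}>2^k$. Thus
$$2^k\le Z_N^\alpha(i)\le2^k+8\cdot2^{-k}.$$
So $\|\Delta\|\le C2^{k_0}$ outside the exceptional event, while always $\|\Delta\|\le C\sqrt{\log n}$. Therefore $\mathbb E\|\Delta\|^2\le C\log\log n$.

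Finally,
$$\mathbb E[\Delta\mid\mathcal G_N]=\Big(\frac1{m_{k_0}}\sum_{j\in P_N}Y^j-y\Big)+\sum_\alpha s(2^k-Z_N^\alpha)q_N^\alpha .$$
By Hoeffding's inequality, an average of $m_{k_0}$ independent vectors bounded by $R$ differs from its mean by at most $CR(\log n)^{-3/2}$ in expected norm. Apply this to the first term and to each $q_N^\alpha$, whose mean has norm at most $(\log n)^{-4}$. We get $\mathbb E\|\mathbb E[\Delta\mid\mathcal G_N]\|\le C/\log n$. By (5.1), $\mathbb Ef(U_N')\le\mathbb Ef(U_N)+C\log\log n$. Together with (5.2) and (5.3), this proves the lemma. □

THEOREM 1. There is an absolute constant $C$ such that, for all sufficiently large $n$,
$$C^{-1}\log\log n\le\Gamma(\ell_\infty^n)\le C\log\log n .$$
Moreover, $\ell_\infty^n$ has an obstruction of size $C^{-1}\log\log n$.

PROOF. *The lower bound.* Let $r\ge8$, and take the graph of Section 4 with $T=4^r$ and $l=2T$. Thus $\lambda=m_r^{-2}$. Choose pairwise orthogonal $\pm1$-valued Walsh functions $(\chi_u)_{u\in V}$ on a set $S$ with $|S|\le2|V|$. Let $\Sigma$ be the disjoint union of the cubes $\Sigma_k=\{-1,1\}^{4^k}$, $1\le k\le r$. Put $E=\ell_\infty(S\times\Sigma)$ and
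$$\hat x(u,\eta)=\frac1{|S|}\sum_{s\in S}\chi_u(s)x(s,\eta).$$
Then $|\hat x(u,\eta)|\le\|x\|$ and $\sum_u\hat x(u,\eta)^2\le\|x\|^2$.

For each $k$, divide $\{1,\dots,T\}$ into $4^k$ blocks of equal length. Let $B_{k,j}$ be the sum of the $\varepsilon_t$ in the $j$-th block, and define
$$M^u(s,\eta)=\chi_u(s)\,T^{-1/2}\sum_j\eta_jB_{k,j},\qquad\eta\in\Sigma_k .$$
All steps have norm $T^{-1/2}$, so $Q(M^u)=1$. Let $\eta^k_{u,c}\in\Sigma_k$ consist of the signs of the $B_{k,j}$ at the label of $c$ at $u$, with $\operatorname{sgn}0=1$. Put
$$\phi_{u,c}(x)=\sum_{k=1}^r2^{-k}\hat x(u,\eta^k_{u,c}).$$
Condition (a) follows from orthogonality. We have $\phi_{u,c}(M^u(c))=\sum_k2^{-k}W_k$, where $W_k=T^{-1/2}\sum_j|B_{k,j}|$. Each $W_k$ has variance at most 1, and mean at least $2^{k-1}$ by Khintchine's inequality. So the sum has mean at least $r/2$ and variance at most 1. Hence (b) holds with $\Lambda=r/2$.

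Let $j(w)$ be the largest $j\in\{1,\dots,r\}$ with $w\le m_j^{-2}$, and let $j(w)=0$ if there is none. Put $L(w)=4^{j(w)}$ if $j(w)<r$, and $L(w)=w^{-1/2}$ otherwise. Then $L$ is nonincreasing and $L(w)\le w^{-1/2}$. Also $J\le6r+2$, and $L(\lambda)=2^T\ge\log|\mathcal C|$ by (4.1).

Let $\|x\|\le1$ and $a_{u,k}=\max_{\eta\in\Sigma_k}|\hat x(u,\eta)|$. Then $a_{u,k}\le1$ and $\sum_ua_{u,k}^2\le m_k$. With $j=j(w_u)$, we have
$$\max_{c\ni u}\phi_{u,c}(x)^2\le2\sum_{k\le j}2^{-k}a_{u,k}^2+2\cdot4^{-j}1_{\{j<r\}} .$$
Since $w_uL(w_u)\le1/m_k$ for $1\le k\le j(w_u)$, condition (c) holds with $A=6$.

Proposition 2 gives an obstruction of size $r/C$. By (4.1), $\dim E\le2^{5\cdot16^r}$. Obstructions pass to higher dimensions by coordinate projection. Taking the largest $r$ with $2^{5\cdot16^r}\le n$ and using Lemma 3, we obtain the lower bound and the last assertion.

*The upper bound.* Let $f$ be normalized, and let $\gamma$ exceed the bound in Lemma 5 by 1. Consider the compact set
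$$K=\{x:\|x\|^2\le\log(4n),\ f(x)\ge\gamma\}.$$
By Lemma 5, the convex hull of $\{(e^{x_i^2})_i:x\in K\}$ misses $\{z:z_i\le4\text{ for all }i\}$. Separation gives a probability vector $\nu$ with $\sum\nu_ie^{x_i^2}>4$ on $K$. Put $\mu_i=(\nu_i+1/n)/2$. Then
$$\sum_i\mu_ie^{x_i^2}\le2\quad\text{implies}\quad f(x)<\gamma . \tag{5.4}$$

Define
$$G(x)=\inf_{t>0}\sum_i\mu_i\,t\,e^{x_i^2/t}.$$
The function $te^{z^2/t}$ is jointly convex in $(z,t)$, so $G$ is convex. It is also even and 2-homogeneous, with $0\le G(x)\le e\|x\|^2$. For $x\ne o$, the infimum is attained at some $t\le G(x)$. Since $t(e^{z^2/t}-1)$ is nonincreasing in $t$, the condition $G(x)\le1$ implies the hypothesis of (5.4).

Let $\|v\|=1$, $x\ne o$, and let $t$ be the minimizer at $x$. Substitute $x+sv$ for $x$ and $t+3s^2$ for $t$ in the sum. The resulting function of $s$ touches $G(x+sv)$ from above at $s=0$. With $z_i=x_i^2/t$, its second derivative there is at most
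$$\sum_i\mu_i\big((2+4z_i)+6(1-z_i)\big)e^{z_i}\le2e^3 .$$
At $x=o$, we have $G(sv)\le es^2$. So the upper second symmetric derivative of $G$ along every line is at most $2e^3$, and Schwarz's criterion for concavity gives $\sigma(G)\le e^3$.

Applying this construction to $4^{-j}f(2^j\cdot)$ for each $j\in\mathbb Z$, we obtain functions $G_j$ with the same properties, such that $G_j(x)\le4^j$ implies $f(x)\le\gamma4^j$. The norms
$$|x|_j=\Big(\sum_{i\in\mathbb Z}2^{-|i-j|}G_i(x)\Big)^{1/2}$$
satisfy $|x|_j\le3\|x\|$, $\sigma(|\cdot|_j^2)\le3e^3$ and $|x|_{j+1}\le\sqrt2\,|x|_j$. Fix a convex $C^2$ function $\varphi$ on $[0,\infty)$ that vanishes on $[0,\frac12]$, is affine on $[1,\infty)$, and has $\varphi(1)=1$. Put
$$g(x)=4\gamma\sum_{j\in\mathbb Z}4^j\varphi(2^{-j}|x|_j).$$
The series converges uniformly on bounded sets, $g$ is convex and nonnegative, and $g(o)=0$. If $\gamma4^j<f(x)\le\gamma4^{j+1}$, then $|x|_j>2^j$, so $g(x)\ge\gamma4^{j+1}\ge f(x)$. Hence $g\ge f$.

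Along a line parametrized by length, the $j$-th term of the sum has a Lipschitz derivative. Its second derivative is almost everywhere at most $C2^j/|x|_j$ where $|x|_j\ge2^{j-1}$, and is zero elsewhere. The ratios $2^j/|x|_j$ grow at least by the factor $\sqrt2$ as $j$ increases, so those not exceeding 2 have bounded sum. Therefore $\sigma(g)\le C\gamma$. □

## 6 On convex majorants in general Banach spaces

In this section, we apply Proposition 2 to arbitrary spaces. We need the following lemma.

LEMMA 6. Let $E$ be an infinite dimensional Banach space in which the sizes of obstructions are bounded. Then there is $\kappa>0$ such that, for each $T$, some closed subspace $F$ of finite codimension satisfies $\kappa_T(F)\ge\kappa$.

PROOF. First we show that $E^\#$ has Rademacher type $s$ for some $s\in(1,2]$. Otherwise $E^\#$ contains the spaces $\ell_1^n$ almost isometrically [9]. Then for every $n$ there is an operator $R:E\to\ell_\infty^n$ of norm at most 1 such that each $v$ has a preimage of norm at most $3\|v\|$. Take the obstruction $(f,X)$ of Theorem 1, lift every step of its martingales, and divide by 3. Together with the function $f(3R\,\cdot)/9$, this gives an obstruction in $E$ of one ninth the size. This is impossible for large $n$. Let $\theta\ge1$ be the type $s$ constant of $E^\#$, and put $q=s/(s-1)$.

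Suppose that the conclusion fails, and let $\Lambda>0$. For some $T\ge2$, every closed subspace of finite codimension contains a dyadic martingale $M$ of length $T$ with $Q(M)\le1$ and $\|M\|\ge6\Lambda$ everywhere. We choose inductively such martingales $M^j$ and functionals $x^\#_{j,\eta}$ of norm at most 1, $\eta\in\{-1,1\}^T$, with
$$x^\#_{j,\eta}(M^j(\eta))\ge2\Lambda,\qquad x^\#_{i,\eta}(M^j(\eta'))=0\quad(i\ne j).$$
To do so, let $G$ be the span of the values of the earlier martingales. Take finitely many functionals of norm 1 whose maximum is at least $\|z\|/2$ at each $z\in G$. Choose $M^j$ in the common kernel of these functionals and of the earlier $x^\#_{i,\eta}$. Every $y$ in this kernel satisfies $\operatorname{dist}(y,G)\ge\|y\|/3$, so the Hahn–Banach theorem provides $x^\#_{j,\eta}\in G^\perp$.

We now use the spreading argument of Brunel and Sucheston [1]. By Ramsey's theorem, after passing to a subsequence, the limit
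$$\Big|\sum a_{j,\eta}e_{j,\eta}\Big|=\lim_{\substack{n_1<n_2<\cdots\\ n_1\to\infty}}\Big\|\sum a_{j,\eta}x^\#_{n_j,\eta}\Big\|$$
exists for every finitely supported array, uniformly on bounded sets of arrays with fixed support. It defines a seminorm that is invariant under increasing changes of the index $j$.

For any choice of $\eta_j$, put $d_j=(e_{2j,\eta_j}-e_{2j-1,\eta_j})/2$. Deleting a term from $\sum a_jd_j$ does not increase its seminorm. Indeed, spread the other terms apart and average that term over $k$ consecutive positions; the average telescopes and tends to zero as $k\to\infty$. Hence changes of sign alter the seminorm by a factor of at most 2, and the type inequality gives $|\sum a_jd_j|\le2\theta\|a\|_s$.

Choose $l$ with $2^{2l/q}\ge T(2l+12)$, and identify the vertices of the corresponding graph with $1,\dots,|V|$. For large $n$, the functionals
$$\phi_{u,\eta}=\tfrac12\big(x^\#_{n+2u,\eta}-x^\#_{n+2u-1,\eta}\big)$$
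satisfy $\|\sum_ua_u\phi_{u,\eta_u}\|\le3\theta\|a\|_s$ for all $a$ and all choices of $(\eta_u)$. By duality,
$$\sum_u\max_\eta|\phi_{u,\eta}(x)|^q\le(3\theta\|x\|)^q .$$
Attach $M^{n+2u}$ to the vertex $u$, and identify the edges at $u$ with their labels. Conditions (a) and (b) of Proposition 2 hold. Take $L(w)=w^{-2/q}$. Then $J=q/2$ and $L(\lambda)\ge\log|\mathcal C|$, and Hölder's inequality gives (c) with $A=18\theta^2$.

We obtain an obstruction whose size is $\Lambda^2$ divided by a constant depending only on $q$ and $\theta$. Since $\Lambda$ is arbitrary, this is a contradiction. □

THEOREM 2. Let $E$ be a Banach space. Suppose that every function on $E$ with Lipschitz derivative has a continuous convex uniformly smooth majorant. Then $E$ is $p$-smoothable for every $1<p<2$. In particular, every Banach space with (M) is superreflexive.

PROOF. We may assume that $E$ is infinite dimensional. By Lemma 3, the sizes of obstructions are bounded. Now apply Lemmas 6 and 2. □

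THEOREM 3. Let $E$ be an infinite dimensional Banach space. Suppose that for some $d$, every finite dimensional subspace of $E$ is $d$-isomorphic to a subspace of each closed subspace of finite codimension. Then the following are equivalent:

(i) $E$ has (M);

(ii) every function on $E$ with Lipschitz derivative has a continuous convex uniformly smooth majorant;

(iii) $E$ is 2-smoothable.

PROOF. (i) $\Rightarrow$ (ii) is clear, and (iii) $\Rightarrow$ (i) is Proposition 1.

(ii) $\Rightarrow$ (iii). Lemmas 3 and 6 give $\kappa>0$ and subspaces $F_T$ with $\kappa_T(F_T)\ge\kappa$. By hypothesis, $\kappa_T(E)\ge\kappa/d^2$ for every $T$. So Lemma 1 and (P1) apply. □

REMARK. The hypothesis of Theorem 3 holds for $\ell_p(F)$ and $L_p([0,1];F)$, where $1\le p<\infty$ and $F\ne\{o\}$, and for spaces with a subsymmetric basis. In these spaces, a finite dimensional subspace has infinitely many disjointly supported copies with uniform constants. The difference of two suitable copies almost lies in any prescribed closed subspace of finite codimension, and a small perturbation finishes the argument.

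Thus $L_p[0,1]$ has (M) exactly for $2\le p<\infty$, and $\ell_2(F)$ has (M) exactly when $F$ is 2-smoothable. By Theorem 2, property (M) fails for $c_0$, for every infinite dimensional $C(K)$, and for James's nonreflexive space of type 2 [7]. On each of these last spaces, every continuous quadratic form has a convex quadratic majorant.
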